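\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CKA}{\mathrm{CKA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rate}{\mathcal I}
\newcommand{\Res}{\mathsf R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{From Plato's Cave to Power Laws: Neighbor Overlap across Scales\\
for High-dimensional Sub-Gaussian Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

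\begin{document}
\maketitle

\begin{abstract}
The mutual $k$-nearest-neighbor overlap (mKNN) of vision and language
models collapses as the number $m$ of evaluation samples grows. Shi et
al.\ ask for a law that links the joint behavior of the distances of two
models across the scales $k/m$. We prove such a law for unit-norm
sub-Gaussian representations of effective dimension $d\to\infty$ whose
similarities have variance of order $1/d$. The dependence between the two
models is arbitrary, and the law holds for $1\ll\log(m/k)\ll d$. One
mixture of centered Gaussians determines the expected mKNN at all scales
up to any prescribed $e^{o(d)}$, within a factor $(k/m)^{o(1)}$ and a
superpolynomially small error. When quadratic forms also concentrate in
each model separately, mKNN is a mixture of the power laws
$(k/m)^{(1-\rho)/(1+\rho)}$, and the mean of $\rho$ is asymptotically the
population centered kernel alignment (CKA). In this class we find all
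limiting plots of $\log$ mKNN against $\log(m/k)$. They are exactly the
convex curves from the origin with slopes between $-(1-\CKA)/(1+\CKA)$ and
zero. Spanning-tree overlap in this class decays with the exponent of
one-nearest-neighbor overlap. The main step is a decomposition of every
sub-Gaussian law on a sphere into components that have Gaussian moderate
deviations along sub-Gaussian random directions.
\end{abstract}

\section{Introduction}

The Platonic Representation Hypothesis \citep{huh2024} proposes that
different models approach a common representation. Its main evidence is
the mutual $k$-nearest-neighbor overlap (mKNN), the share of the $k$
nearest neighbors of an input on which two models agree among $m$ samples.
\citet{groger2026a} argue that this local agreement is more robust than
the global agreement measured by centered kernel alignment (CKA), and
\citet{you2026} report agreement of minimum spanning trees (MSTs).
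However, \citet{koepke2026} find that mKNN at $k=10$ drops from $0.135$ on
about a thousand image--caption pairs to $0.008$ on fifteen million. The
strength of the evidence thus depends on the size of the evaluation set.

\citet{shi2026} explain this dependence through the \emph{cross-model
distance coupling}, the joint law of the two distances from an anchor to a
random input. A larger ratio $m/k$ probes this law at shorter distances.
Their crossing law expresses mKNN through the coupling at one scale and
does not relate different scales. They name a law across scales as the
main open problem on the measurement side (their Appendix~G.2). Since two
networks can depend on their inputs in any way, it is natural to ask
\emph{whether such a law can hold without a model of the dependence
between the two representations}.

We answer this question in high effective dimension. Each of our
assumptions concerns one model at a time.

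\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Scale Law (informal).}
\emph{Let two unit-norm representations be sub-Gaussian and nondegenerate
with large effective dimension $d$. However they depend on each other, the
short-distance tails of their coupling are those of one Gaussian mixture,
to first order in the exponent, for $1\ll\log(m/k)\ll d$. A change of
scale changes only which components supply the neighbors.}}}
\end{center}

In this setting, defined in Section~\ref{sec:setting}, we obtain the
following results.
\begin{enumerate}
\item The joint law of the two representations splits into components with
Gaussian moderate deviations (Theorem~\ref{thm:mixture}). Their covariance
matrices give a formula for the order of mKNN at every scale, including
the effect of rare populations that act as hubs (Theorem~\ref{thm:law}).
\item Overlap decays at least as a power of $k/m$ except at inputs on
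which the models satisfy one of at most $m/k$ approximate linear relations
(Corollary~\ref{cor:linear}).
\item If quadratic forms concentrate in each model, mKNN is a mixture of
power laws and is at least $(k/m)^{(1-\CKA)/(1+\CKA)+o(1)}$
(Theorem~\ref{thm:power}).
\item In the same class, this bound, monotonicity, and convexity on
logarithmic axes are the only constraints on a limiting collapse curve
(Theorem~\ref{thm:curves}). This identifies what the curve on small
evaluation sets implies about large sets.
\item In the same class, the expected MST overlap and
one-nearest-neighbor overlap agree up to a factor $m^{o(1)}$
(Theorem~\ref{thm:mst}).
\end{enumerate}
The exponent $(1-\rho)/(1+\rho)$ is classical for one bivariate Gaussian
law \citep{ledford1996}. Our contribution is that mixtures of these laws
account for every dependence between the models.
Appendix~\ref{app:related} discusses earlier work,
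Appendices~\ref{app:mixture} to~\ref{app:curves} give the proofs, and
Appendix~\ref{app:limits} states the limitations.

\section{Representations and Their Scales}
\label{sec:setting}

\paragraph{Setting and Notation.}
Models A and B map a random input to unit vectors $X$ and $Y$ of arbitrary
finite widths, and $\mu$ is the law of $Z=(X,Y)$. Among $m$ independent
samples, $\mathcal N_k^A(i)$ and $\mathcal N_k^B(i)$ are the sets of the
$k$ nearest neighbors of sample $i$, and $\mathcal T_A$ and $\mathcal T_B$
are the edge sets of the MSTs. Ties are broken by the lexicographic order
of index pairs. The expected overlaps are
\[
 s(k,m)=\frac{\E|\mathcal N_k^A(1)\cap\mathcal N_k^B(1)|}{k},\qquad
 s_{\mathcal T}(m)=\frac{\E|\mathcal T_A\cap\mathcal T_B|}{m-1},
\]
and $s_z(k,m)$ is the first expectation given that sample~$1$, the anchor,
equals $z=(x,y)$. We use the population score
$\CKA=\norm{\Cov(X,Y)}_F^2/(\norm{\Cov X}_F\norm{\Cov Y}_F)$, and
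$\norm{\cdot}_1$ denotes the nuclear norm. All statements concern
sequences of pairs of models indexed by $d\to\infty$, with a fixed
constant $K\ge1$.

\begin{definition}[Conditions on One Model]
A random unit vector $W$ with an independent copy $W'$ is
\begin{itemize}
\item[(S)] \emph{sub-Gaussian with effective dimension $d$} if
$\E e^{\ip{\theta}{W}}\le2e^{|\theta|^2/(2d)}$ for all $\theta$;
\item[(N)] \emph{nondegenerate} if $\E[\ip{W}{W'}^2\mid W]\ge1/(Kd)$ with
probability at least $1-2e^{-d/K}$;
\item[(H)] \emph{homogeneous} if
$\Prob(|W^\top BW-\E W^\top BW|>u)\le2e^{-du^2/K}$ for all $u>0$ and all
symmetric $B$ with $\norm B_\op\le1$.
\end{itemize}
\end{definition}

The uniform laws on the sphere and on the normalized hypercube in $\R^d$
satisfy all three conditions. Condition (S) is preserved by arbitrary
mixtures, so it allows populations with different covariances and requires
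no smoothness, independence of coordinates, or concentration of measure.
Condition (H) excludes such populations unless they are exponentially
rare. The three conditions allow every coupling of the laws of $X$ and
$Y$.

\begin{definition}[Scales]
Fix a sequence $L\to\infty$ with $L=o(d)$. A \emph{scale} is a sequence of
pairs $(k,m)$ for which $t=k/(m-1)$ and $\ell=\log(1/t)$ satisfy
$\ell\to\infty$ and $\ell\le L$. A quantity is \emph{negligible} if it is
eventually below every fixed power of $t$. We write $A\doteq B$ if, for
every $\varepsilon>0$ and all large $d$, both
$A\le t^{-\varepsilon}B+t^{1/\varepsilon}$ and
$B\le t^{-\varepsilon}A+t^{1/\varepsilon}$.
\end{definition}

The number $t$ is the chance level of mKNN, and $k$ may be fixed or grow.
At an anchor $z=(x,y)$, we describe the coupling by the similarities
$U=\sqrt d\,\ip{x}{X'}$ and $V=\sqrt d\,\ip{y}{Y'}$ to an independent
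sample $(X',Y')$. Short distances correspond to large similarities.

\section{What Determines Neighbor Overlap across Scales}
\label{sec:law}

Neighbors have similarities of order $\sqrt\ell$, and the probability of
sharing a neighbor can be a small power of $t$. A central limit theorem
does not resolve such probabilities. We therefore approximate Laplace
transforms at arguments of order $\sqrt\ell$ and then convert the
approximation into a formula for mKNN.

\subsection{One Gaussian Mixture Describes Every Scale}

For a law $\nu$ of $Z$, let $M(\nu)=d\,\E_\nu ZZ^\top$, a matrix of trace
$2d$.

\begin{theorem}[Gaussian Decomposition]
\label{thm:mixture}
Let $X$ and $Y$ satisfy \textup{(S)}. There are a finite mixture
decomposition $\mu=\sum_{j\ge0}\pi_j\nu_j$ and matrices $\Sigma_j$,
$j\ge1$, chosen from $\mu$, $d$, and $L$ alone, such that at every scale
$\pi_0$ is negligible and the following hold uniformly in $j\ge1$.
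\begin{enumerate}
\item[(1)] $0\preceq\Sigma_j\preceq64I$, $\Sigma_j\preceq M(\nu_j)$, and
$\tr(M(\nu_j)-\Sigma_j)=o(d)$.
\item[(2)] Fix $r,\varepsilon>0$, and let $W_1,W_2$ be random unit vectors
in the space of $Z$ that satisfy \textup{(S)} and have any joint law.
Outside an event of negligible probability, every $u=b_1W_1+b_2W_2$ with
$|b_1|+|b_2|\le r$ satisfies
\[
 \Bigl|\frac1\ell\log\int e^{\sqrt{\ell d}\,\ip{u}{z'}}\,d\nu_j(z')
 -\frac12u^\top\Sigma_ju\Bigr|\le\varepsilon .
\]
\item[(3)] $\KL(\nu_j\|\mu)=o(d)$. Uniformly over symmetric $B$ with
$\norm B_\op\le1$ and $\norm B_F^2\le d$, we have
$Z^\top BZ=\tr(B\Sigma_j)/d+o(1)$ outside a set, depending on $B$, of
negligible $\nu_j$-probability.
\end{enumerate}
\end{theorem}

By part~3, the label of a sample carries only $o(d)$ nats about this
sample. Part~2 does not hold along all directions, as a coordinate
direction of the hypercube shows. It holds along directions drawn from any
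law satisfying (S), and in particular along the anchors, whose law is
$\mu$ itself.

The proof has two steps. We first extract components whose second moments
barely change under any tilt of relative entropy $O(L)$. The log-Laplace
transform of such a component is a quadratic form plus a remainder whose
Hessian, after a regularization, has squared Frobenius norm $o(d)$. We then
show that the gradient of this remainder takes only $e^{o(d)}$ essentially
different values, and a sub-Gaussian direction is nearly orthogonal to all
of them.

\subsection{The Mixture Determines the Order of mKNN}

For an anchor $z=(x,y)$, let $\Gamma_j(z)$ be the $2\times2$ Gram matrix of
$\Sigma_j^{1/2}(x,0)$ and $\Sigma_j^{1/2}(0,y)$. For a positive
semidefinite matrix $\Gamma$ and thresholds $\tau_A,\tau_B>0$, the Gaussian
cost of exceeding both thresholds is
\begin{equation}
 \rate(\Gamma;\tau_A,\tau_B)
 =\Bigl(2\min_{0\le p\le1}w_p^\top\Gamma w_p\Bigr)^{-1}\in(0,\infty],
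 \qquad w_p=\Bigl(\frac p{\tau_A},\frac{1-p}{\tau_B}\Bigr).
 \label{eq:rate}
\end{equation}

\begin{theorem}[Scale Law]
\label{thm:law}
Let $X$ and $Y$ satisfy \textup{(S)} and \textup{(N)}. At every scale, and
uniformly over anchors $z$ outside a set of negligible probability, the
equations
\begin{equation}
 \sum_{j\ge1}\pi_je^{-\tau_A^2/(2\Gamma_j^{11}(z))}=t
 =\sum_{j\ge1}\pi_je^{-\tau_B^2/(2\Gamma_j^{22}(z))}
 \label{eq:thresholds}
\end{equation}
have unique positive solutions, and
\begin{equation}
 s_z(k,m)\doteq\frac1t\sum_{j\ge1}\pi_j\,
 e^{-\rate(\Gamma_j(z);\tau_A,\tau_B)} .
 \label{eq:law}
\end{equation}
\end{theorem}

The weights and the matrices in Equation~\eqref{eq:law} are the same at
every scale, and $k$ and $m$ enter through $t$ alone. The second fact is
consistent with the stability of mKNN at a fixed $k/m$ observed by
\citet{koepke2026} and \citet{shi2026}. Only components with correlation
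close to one can prevent a collapse, which gives the following
alternative.

\begin{corollary}[Collapse or Linear Relations]
\label{cor:linear}
Let $X$ and $Y$ satisfy \textup{(S)} and \textup{(N)}, and fix
$\varepsilon\in(0,1/2)$. There is $\gamma=\gamma(K,\varepsilon)>0$ with the
following property at every scale and for large $d$. For some list of at
most $m/k$ pairs $(P,Q)$ of linear maps with operator norm at most one,
\[
 s(k,m)\le t^\gamma+\Prob\Bigl(|PX|,|QY|\ge\tfrac1{32\sqrt K}\text{ and }
 \cos(PX,QY)\ge1-\varepsilon\text{ for some listed pair}\Bigr).
\]
\end{corollary}

These relations are restrictive. For independent $X$ and $Y$, condition
(S) and a union bound make the last probability $e^{-\Omega(d)}$ for every
such list.

\section{Which Collapse Curves Occur}
\label{sec:curves}

For homogeneous models, the diagonal of $\Gamma_j(z)$ is asymptotically
constant and only the correlation varies. This lets us relate mKNN to CKA,
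classify the curves of mKNN against $m$, and treat spanning trees. We write
\[
 \alpha(\rho)=\frac{1-\rho}{1+\rho},\qquad\alpha(-1)=\infty .
\]

\subsection{Overlap Is a Mixture of Power Laws}

\begin{theorem}[Mixture of Power Laws]
\label{thm:power}
Let $X$ and $Y$ satisfy \textup{(S)}, \textup{(N)}, and \textup{(H)}. There
is a random variable $\rho\in[-1,1]$, whose law is chosen from $\mu$, $d$,
and $L$ alone, such that $\E\rho=\CKA+o(1)$ and, at every scale,
\[
 s(k,m)=t^{o(1)}\,\E\,t^{\alpha(\rho)}\ \ge\ t^{\alpha(\CKA)+o(1)} .
\]
\end{theorem}

The local score and the global score are thus two functionals of one law.
CKA is its mean, and mKNN is a Laplace transform that weights its upper
tail more heavily on larger evaluation sets. If CKA stays bounded away
from zero, mKNN exceeds chance by a power of $m/k$, however nonlinear or
discontinuous the dependence between the models is.

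\subsection{Monotonicity, Concavity, and CKA Are the Only Constraints}

For any sequence of neighbor counts $k$, the \emph{collapse curve} is
\[
 \varphi_d(\xi)=-\frac1L\log s\bigl(k,\,1+\lceil ke^{\xi L}\rceil\bigr),
 \qquad0<\xi\le1 .
\]
Up to its sign and a common rescaling of the axes, this is the plot of
$\log$ mKNN against $\log(m/k)$. For $\chi\in[0,1]$, let $\mathcal C_\chi$
be the set of concave nondecreasing functions $\varphi$ on $[0,1]$ with
$\varphi(0)=0$ and $\varphi(\xi)\le\alpha(\chi)\,\xi$.

\begin{theorem}[Classification of Collapse Curves]
\label{thm:curves}
\textup{(1)}~Let $X$ and $Y$ satisfy \textup{(S)}, \textup{(N)}, and
\textup{(H)}, with $\CKA\to\chi$. Every subsequence has a further
subsequence along which $\varphi_d$ converges on $(0,1]$ to a member of
$\mathcal C_\chi$.
\textup{(2)}~Every member of $\mathcal C_\chi$ is the limit of $\varphi_d$
for a sequence of pairs with $\CKA\to\chi$ in which $X$ and $Y$ are both
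uniform on the unit sphere of $\R^d$.
\end{theorem}

Suppose that $\chi$ and the limiting curve on $[0,\xi_1]$ are known, with
$0<\xi_1<\xi_2\le1$. By Theorem~\ref{thm:curves}, the possible values of
$\varphi(\xi_2)$ form exactly the interval
\begin{equation}
 \bigl[\varphi(\xi_1),\ \varphi(\xi_1)+\varphi'_-(\xi_1)(\xi_2-\xi_1)\bigr],
 \label{eq:extrapolation}
\end{equation}
where $\varphi'_-$ is the left derivative. To first order in the exponent,
a continuation of the last observed power law is a lower bound on the
overlap of a larger evaluation set, and the last observed overlap is an
upper bound. Neither bound can be improved.

\begin{remark}[Hubs Can Reverse the Collapse]
\label{rem:hubs}
Part~1 fails without (H). Let $G,G',G''$ be independent and uniform on the
unit sphere of $\R^d$, and fix $0<w<1/6$. Set $X=Y=(G,0)$ with probability
$e^{-wL}$, and otherwise set $X=(\sqrt3G,G')/2$ and $Y=(\sqrt3G,G'')/2$.
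Both models satisfy (S) and (N), and
$\varphi_d(\xi)\to\min\{\xi/19,(w-\xi/6)_+\}$. Overlap first falls and then
rises, because the rare population eventually supplies the neighbors in
both models.
\end{remark}

\subsection{Spanning Trees Follow the Nearest-neighbor Curve}

\citet{shi2026} prove that MST overlap is at least half of the
one-nearest-neighbor overlap, and they measure median ratios of $1.20$ and
$1.32$ between the two scores. For homogeneous models we prove a matching
upper bound on the exponent.

\begin{theorem}[Spanning-tree Overlap]
\label{thm:mst}
Let $X$ and $Y$ satisfy \textup{(S)}, \textup{(N)}, and \textup{(H)}. If
$m\to\infty$ and $\log m=o(d)$, then
$s_{\mathcal T}(m)=m^{o(1)}\,s(1,m)$.
\end{theorem}

Neighbor sets and spanning trees lie on different branches of the lattice
of \citet{shi2026}. In this class, their overlaps nevertheless have the
same limiting collapse curves.

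\section{Potential Applications}

\paragraph{Reading a Collapse.}
By Theorem~\ref{thm:curves}, a power-law collapse is compatible with every
value of CKA below one. A collapse alone therefore does not show that the
shared structure is coarse. Its slope is more informative, since for
homogeneous models a limiting slope $-a$ forces $\chi\le(1-a)/(1+a)$. The
slopes $-0.57$, $-0.21$, and $-0.01$ that \citet{shi2026} report for
vision--language, vision, and seed pairs would give the bounds $0.27$,
$0.65$, and $0.98$. These numbers are illustrations, since we have not
checked our conditions on those models and the factors $t^{o(1)}$ matter
at those sample sizes.

\paragraph{Selecting Models on a Small Probe Set.}
\citet{groger2026b} rank pairs of encoders using their overlap on a probe
set. Equation~\eqref{eq:extrapolation} gives the asymptotic guarantee that
such measurements offer for overlap on a large gallery.
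Remark~\ref{rem:hubs} shows why each encoder should also be examined for
hubs.

\begin{thebibliography}{99}\small
\bibitem[Austin(2018)]{austin2018} T.~Austin. Measure concentration and the
weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.
\bibitem[Austin(2019)]{austin2019} T.~Austin. The structure of
low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.}, 47,
2019.
\bibitem[Bangachev et~al.(2026)]{bangachev2026} K.~Bangachev, G.~Bresler,
and Y.~Polyanskiy. Representation alignment rests on linear structure.
arXiv:2605.28870, 2026.
\bibitem[Cloos et~al.(2024)]{cloos2024} N.~Cloos et~al. Differentiable
optimization of similarity scores between models and brains.
arXiv:2407.07059, 2024.
\bibitem[Dembo and Zeitouni(1998)]{dembo1998} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. Springer, second
edition, 1998.
\bibitem[Diaconis and Freedman(1984)]{diaconis1984} P.~Diaconis and
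D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann.
Statist.}, 12, 1984.
\bibitem[Eldan(2018)]{eldan2018} R.~Eldan. Gaussian-width gradient
complexity, reverse log-Sobolev inequalities and nonlinear large
deviations. \emph{Geom. Funct. Anal.}, 28, 2018.
\bibitem[Eldan(2020)]{eldan2020} R.~Eldan. Taming correlations through
entropy-efficient measure decompositions with applications to mean-field
approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem[Gantert et~al.(2017)]{gantert2017} N.~Gantert, S.~S. Kim, and
K.~Ramanan. Large deviations for random projections of $\ell^p$ balls.
\emph{Ann. Probab.}, 45, 2017.
\bibitem[Gr\"oger et~al.(2026a)]{groger2026a} F.~Gr\"oger, S.~Wen, and
M.~Brbi\'c. Revisiting the Platonic representation hypothesis: An
Aristotelian view. arXiv:2602.14486, 2026.
\bibitem[Gr\"oger et~al.(2026b)]{groger2026b} F.~Gr\"oger,
P.~Damjanovi\'c, and M.~Brbi\'c. To align or not to align: Check your
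COMPASS before you train. arXiv:2610.18638, 2026.
\bibitem[Huh et~al.(2024)]{huh2024} M.~Huh, B.~Cheung, T.~Wang, and
P.~Isola. The Platonic representation hypothesis. In \emph{ICML}, 2024.
\bibitem[Jiang et~al.(2020)]{jiang2020} H.~Jiang, Y.~T. Lee, and S.~S.
Vempala. A generalized central limit conjecture for convex bodies. In
\emph{Geometric Aspects of Functional Analysis}. Springer, 2020.
\bibitem[Koepke et~al.(2026)]{koepke2026} A.~S. Koepke, D.~Zverev,
S.~Ginosar, and A.~A. Efros. Back into Plato's cave: Examining cross-modal
representational convergence at scale. arXiv:2604.18572, 2026.
\bibitem[Lata{\l}a(2006)]{latala2006} R.~Lata{\l}a. Estimates of moments
and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34, 2006.
\bibitem[Ledford and Tawn(1996)]{ledford1996} A.~W. Ledford and J.~A. Tawn.
Statistics for near independence in multivariate extreme values.
\emph{Biometrika}, 83, 1996.
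\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} M.~Ledoux and
M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Moreau(1965)]{moreau1965} J.-J. Moreau. Proximit\'e et dualit\'e
dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem[Shi et~al.(2026)]{shi2026} D.~Shi, A.~Han, X.~Li, L.~Thompson, and
J.~M. Hern\'andez-Lobato. From Plato to Aristotle: Toward a general theory
of representation hypotheses. arXiv:2610.20286, 2026.
\bibitem[Soares et~al.(2026)]{soares2026} D.~Soares, P.~Gawade, A.~Dittadi,
and E.~Szczurek. Scalable and interpretable representation alignment with
ordinal similarity. arXiv:2606.16379, 2026.
\bibitem[Song(2026)]{song2026} A.~Song. Sum of Gaussian vectors and large
sets. arXiv:2602.22342, 2026.
\bibitem[Sudakov(1978)]{sudakov1978} V.~N. Sudakov. Typical distributions
of linear functionals in finite-dimensional spaces of high dimension.
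\emph{Dokl. Akad. Nauk SSSR}, 243, 1978.
\bibitem[Talagrand(1987)]{talagrand1987} M.~Talagrand. Regularity of
Gaussian processes. \emph{Acta Math.}, 159, 1987.
\bibitem[You et~al.(2026)]{you2026} J.~You, M.~Jang, S.~Mo, and J.-H. Jung.
What converges in the Platonic representation hypothesis? Structure over
geometry. arXiv:2609.27252, 2026.
\end{thebibliography}

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Related Work}
\label{app:related}

\paragraph{Theory of Neighbor Overlap.}
The closest work is that of \citet{shi2026}, from which we take the
coupling, the question, and the lower bound on MST overlap.
\citet{bangachev2026} derive shared neighborhoods from a model with common
sparse attributes, and \citet{soares2026} relate exact neighbor agreement
at all $k$ to agreement on triplets. \citet{cloos2024} search numerically
for jointly attainable values of similarity scores.
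Theorem~\ref{thm:curves} answers an asymptotic question of this kind for
CKA and the whole mKNN curve.

\paragraph{Gaussian Projections and Joint Tails.}
Projections of a high-dimensional law along a uniformly random direction
are close to Gaussian mixtures under weak conditions
\citep{sudakov1978,diaconis1984}. Large deviations of random projections
are known for particular laws \citep{gantert2017}, and \citet{jiang2020}
study a central limit theorem for inner products of independent
log-concave vectors. Theorem~\ref{thm:mixture} instead gives moderate
deviations when both the law and the direction are merely sub-Gaussian.
General comparisons of sub-Gaussian with Gaussian vectors
\citep{talagrand1987,song2026} lose at least constant factors, which would
change our exponents. The population version of mKNN is a tail dependence
function, and its exponent for a bivariate Gaussian law appears in
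\citet{ledford1996}.

\paragraph{Sources of the Technique.}
The idea of splitting a measure at a small cost in entropy, into
components with small covariance or a transport inequality, appears in
\citet{austin2018} and \citet{eldan2020}. The complexity of the set of
gradients of a function was used by \citet{eldan2018} and
\citet{austin2019}. We bound this complexity by the Gaussian shift argument
behind the dual Sudakov inequality \citep{ledoux1991}, which
\citet{latala2006} applied to multilinear maps. The regularization is the
envelope of \citet{moreau1965}.

\section{Proof of Theorem~\ref{thm:mixture}}
\label{app:mixture}

In this appendix only, we multiply $Z$ by $\sqrt d$. Then $|Z|^2=2d$,
$M(\nu)=\E_\nu ZZ^\top$, and the Cauchy--Schwarz inequality gives
$\E_\mu e^{\ip\theta Z}\le2e^{|\theta|^2}$. Write $a(\nu)=\E_\nu Z$ and
$\Res(M)=(I+M)^{-1}$, let $C$ denote absolute constants, and set
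\[
 \delta=(L/d)^{1/4}\to0,\qquad\beta=\delta d,\qquad\text{so that}\qquad
 L\ll\delta^2d\ll\beta\ll d .
\]
We take $d$ large throughout. The entropy inequality
$\E_\nu f\le\KL(\nu\|\mu)+\log\E_\mu e^f$, applied to linear $f$, gives
\begin{equation}
 |a(\nu)|^2\le4\bigl(\KL(\nu\|\mu)+1\bigr).
 \label{eq:mean}
\end{equation}
If a random vector satisfies $\E e^{\ip\theta W}\le Ae^{b|\theta|^2}$ for
all $\theta$, and $0\preceq N\preceq I$, then for a standard Gaussian
vector $G$,
\begin{equation}
 \E e^{W^\top NW/(8b)}=\E e^{\ip{N^{1/2}G}{W}/\sqrt{4b}}
 \le A\det(I-N/2)^{-1/2}\le Ae^{\tr N/2}.
 \label{eq:linearize}
\end{equation}

\subsection{Stable Components}

\begin{lemma}[Extraction]
\label{lem:extract}
There is a finite mixture decomposition $\mu=\sum_{j\ge0}\pi_j\nu_j$ with
$\pi_0\le e^{-\beta}$ such that each $\nu=\nu_j$ with $j\ge1$ has
$\KL(\nu\|\mu)\le7\beta$ and satisfies, for every law $\nu'$,
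\begin{equation}
 \delta\,\norm{\Res(M(\nu'))-\Res(M(\nu))}_F^2
 +\tfrac18|a(\nu')-a(\nu)|^2\le\KL(\nu'\|\nu).
 \label{eq:stable}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu'\le\mu$ be a measure of mass at least $e^{-\beta}$. Define
\[
 F(\nu)=2\beta-\delta\tr\bigl(I-\Res(M(\nu))\bigr)+|a(\nu)|^2/8 .
\]
Since $0\le\tr(I-\Res(M))\le\tr M=2d$, we have
$0\le F(\nu)\le2\beta+|a(\nu)|^2/8$. The laws on the sphere form a weakly
compact set, $F$ is continuous, and relative entropy is lower
semicontinuous. Hence some law $\nu$ maximizes $F(\nu)-\KL(\nu\|\mu')$.
The normalization of $\mu'$ gives a value of at least $-\beta$, so by
Equation~\eqref{eq:mean},
\[
 \KL(\nu\|\mu)\le\KL(\nu\|\mu')\le3\beta+\tfrac12\bigl(\KL(\nu\|\mu)+1\bigr),
\]
and $\KL(\nu\|\mu)\le7\beta$.

Let $a,M,\Res$ and $a',M',\Res'$ belong to $\nu$ and $\nu'$, let
$D=M'-M$, and let $q(z)=-\delta|\Res z|^2+\ip az/4$. The identity
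$\Res'=\Res-\Res D\Res+\Res D\Res'D\Res$ gives
\begin{equation}
 F(\nu')-F(\nu)-(\E_{\nu'}q-\E_\nu q)
 =\delta\tr(\Res D\Res'D\Res)+|a'-a|^2/8 .
 \label{eq:bregman}
\end{equation}
Since $\Res'\succeq\Res'^2$ and $\Res'D\Res=\Res-\Res'$, the right side is
at least the left side of Equation~\eqref{eq:stable}. In particular it is
nonnegative, so $\nu$ also maximizes $\E_{\nu'}q-\KL(\nu'\|\mu')$ over
$\nu'$. By the Gibbs variational principle, $\nu\propto e^q\mu'$.
Optimality of $\nu$ now gives
\[
 F(\nu')-F(\nu)\le\KL(\nu'\|\mu')-\KL(\nu\|\mu')
 =\KL(\nu'\|\nu)+\E_{\nu'}q-\E_\nu q ,
\]
and Equation~\eqref{eq:stable} follows from Equation~\eqref{eq:bregman}.

Finally, $|q|\le d$, so $e^{-3d}\nu\le\mu'$. Starting from $\mu'=\mu$, we
subtract $e^{-3d}\nu$ from $\mu'$ and repeat. After finitely many steps the
remaining mass is below $e^{-\beta}$.
\end{proof}

Fix a component $\nu=\nu_j$ with $j\ge1$, and let $a=a(\nu)$, so
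$|a|^2\le32\beta$. For the tilt $\nu_\theta\propto e^{\ip\theta z}\nu$,
Jensen's inequality gives
$\KL(\nu_\theta\|\nu)\le\ip{\theta}{a(\nu_\theta)-a}$. With
Equation~\eqref{eq:stable} and an integration along $\theta$, we obtain
\begin{equation}
 |a(\nu_\theta)-a|\le8|\theta|,\qquad
 \log\E_\nu e^{\ip{\theta}{Z-a}}\le4|\theta|^2,\qquad
 \E_\nu e^{\ip\theta Z}\le e^{2\beta+8|\theta|^2}.
 \label{eq:tilts}
\end{equation}
Let $\Sigma(\nu')$ be $M(\nu')$ with its eigenvalues above $64$ replaced by
zero, and set $\Sigma=\Sigma_j=\Sigma(\nu)$.

\begin{lemma}[Stability of Second Moments]
\label{lem:moments}
If $\KL(\nu'\|\nu)\le\delta^2d$, then each of
$\norm{M(\nu')-\Sigma(\nu')}_1$, $\norm{\Cov(\nu')-\Sigma(\nu')}_1$,
$|\tr(\Sigma(\nu')-\Sigma)|$, and $\norm{\Sigma(\nu')-\Sigma}_F^2$ is at
most $C\beta$.
\end{lemma}

\begin{proof}
Write $M'=M(\nu')$ and $\Sigma'=\Sigma(\nu')$, and let $P$ be the spectral
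projection of $M'$ onto the eigenvalues above $64$, of rank $n$. The
entropy inequality and Equations~\eqref{eq:linearize}
and~\eqref{eq:tilts} give
\[
 64n\le\tr(PM')\le64(3\beta+n/2).
\]
Hence $n\le6\beta$ and $\tr(PM')\le384\beta$, which is the first bound. The
second follows because $|a(\nu')|^2\le C\beta$ by
Equation~\eqref{eq:stable}, and the third because $\tr M'=\tr M(\nu)$.
Next, $\norm{\Res(M')-\Res(\Sigma')}_F^2\le n\le6\beta$, and the same holds
for $\nu$. Equation~\eqref{eq:stable} gives
$\norm{\Res(M')-\Res(M(\nu))}_F^2\le\beta$. The last bound follows from
$\Sigma'-\Sigma=(I+\Sigma')(\Res(\Sigma)-\Res(\Sigma'))(I+\Sigma)$.
\end{proof}

The case $\nu'=\nu$ proves part~1 of Theorem~\ref{thm:mixture}. For $B$ as
in part~3, the lemma gives $|\tr B(M(\nu')-\Sigma)|\le C\sqrt\delta\,d$
whenever $\KL(\nu'\|\nu)\le\delta^2d$. If the event
$Z^\top BZ-\tr(B\Sigma)>C\sqrt\delta\,d$ had $\nu$-probability at least
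$e^{-\delta^2d}$, conditioning on it would contradict this bound. The same
holds for $-B$, which proves part~3.

\subsection{The Remainder Has Few Gradients}

We now prove part~2. All estimates below are uniform in the component. Let
$\lambda=\sqrt\ell$, and fix $\kappa,\eta\in(0,1)$ and
$T=4r^4/(\eta\kappa)^2$.

\paragraph{Step 1: Regularization.}
The function $\Psi(u)=\ell^{-1}\log\E_\nu e^{\lambda\ip{u}{Z-a}}$ is smooth
and convex, with Hessian $\Cov(\nu_{\lambda u})$. By
Equation~\eqref{eq:tilts}, $0\le\Psi(u)\le4|u|^2$ and
$|\nabla\Psi(u)|\le8|u|$. Its Hessian may have a few large eigenvalues, so
we pass to the convex function
\[
 \Psi_\kappa(v)=\min_w\Bigl\{\Psi(w)+\frac{|v-w|^2}{2\kappa}\Bigr\}\ge0 .
\]
The minimizer $w=w(v)$ solves $v=w+\kappa\nabla\Psi(w)$ and is smooth in
$v$ by the inverse function theorem. Differentiation gives
\[
 \nabla\Psi_\kappa(v)=\nabla\Psi(w),\qquad
 \nabla^2\Psi_\kappa(v)=h(\Cov(\nu_{\lambda w})),\qquad
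 h(S)=S(I+\kappa S)^{-1}.
\]
Convexity of $\Psi$ gives
$0\le\Psi(u)-\Psi_\kappa(u)\le\kappa|\nabla\Psi(u)|^2/2$. Define
$f(u)=\Psi_\kappa(u)-u^\top h(\Sigma)u/2$. Then $f(0)=0$,
$\nabla f(0)=0$, and everywhere
\begin{equation}
 \norm{\nabla^2f}_\op\le1/\kappa,\qquad\norm{\nabla^2f}_1\le4d,\qquad
 \bigl|\Psi(u)-\tfrac12u^\top\Sigma u-f(u)\bigr|\le C\kappa|u|^2 .
 \label{eq:f}
\end{equation}

\paragraph{Step 2: The Hessian Is Small on Average.}
Call $v$ \emph{mild} if $\nu'=\nu_{\lambda w(v)}$ has
$\KL(\nu'\|\nu)\le\delta^2d$. The identity
$h(S)-h(S')=(I+\kappa S)^{-1}(S-S')(I+\kappa S')^{-1}$ shows that $h$ is
$1$-Lipschitz on positive semidefinite matrices in both the nuclear and
the Frobenius norm. At a mild point, with $\Sigma'=\Sigma(\nu')$,
\[
 \nabla^2f(v)=\bigl[h(\Cov(\nu'))-h(\Sigma')\bigr]
 +\bigl[h(\Sigma')-h(\Sigma)\bigr].
\]
By Lemma~\ref{lem:moments}, the first bracket has nuclear norm at most
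$C\beta$, and its operator norm is at most $1/\kappa$. The second has
squared Frobenius norm at most $C\beta$. Its trace is
$O(\sqrt{\beta d})$, because $\tr h(S)=\tr S-\kappa\ip{S}{h(S)}_F$ and
$\norm\Sigma_F^2,\norm{\Sigma'}_F^2\le128d$. Thus
$\norm{\nabla^2f}_F^2$ and the Laplacian $\Delta f$ are $o(d)$ uniformly
over mild points.

For every $v$, the equation for $w$ and convexity of $\Psi_\kappa$ give
\[
 \ell^{-1}\KL(\nu_{\lambda w}\|\nu)\le\ip{w}{\nabla\Psi(w)}
 \le\ip{v}{\nabla\Psi_\kappa(v)}\le\Psi_\kappa(2v)\le\Psi(2v).
\]
Let $g\sim N(0,I/d)$ in the ambient space, whose dimension may be much
larger than $d$. Jensen's inequality and $|Z-a|^2\le8d$ give, for $b\ge0$,
\[
 \E\,\Psi(2u+2\sqrt b\,g)
 \le\ell^{-1}\log\E_\nu e^{2\lambda\ip{u}{Z-a}+2\ell b|Z-a|^2/d}
 \le16|u|^2+16b .
\]
By Markov's inequality and $\ell\ll\delta^2d$, the point $u+\sqrt b\,g$ is
mild with probability $1-o(1)$, uniformly over $|u|\le r+1$ and
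$0\le b\le T$. Using Equation~\eqref{eq:f} at the other points, we obtain
in the same range
\begin{equation}
 \E\norm{\nabla^2f(u+\sqrt b\,g)}_F^2=o(d),\qquad
 \E|\Delta f(u+\sqrt b\,g)|=o(d).
 \label{eq:small}
\end{equation}

\paragraph{Step 3: Noise Barely Changes the Gradient.}
Let $\tilde f(u)=\E f(u+\sqrt T g)$. The heat equation and
Equation~\eqref{eq:small} give
\[
 \tilde f(u)-f(u)=\frac1{2d}\int_0^T\E\,\Delta f(u+\sqrt b\,g)\,db=o(1)
\]
uniformly for $|u|\le r+1$. The Hessian of $\tilde f-f$ has operator norm
at most $2/\kappa$. Taylor's formula with a step $b\in(0,1]$ therefore
gives $|\nabla(\tilde f-f)(u)|\le o(1)/b+b/\kappa$ for $|u|\le r$, so this
gradient tends to zero uniformly. The Gaussian Poincar\'e inequality,
applied to each coordinate of $\nabla f$, gives
\[
 \E|\nabla f(u+\sqrt Tg)-\nabla\tilde f(u)|^2
 \le\frac Td\,\E\norm{\nabla^2f(u+\sqrt Tg)}_F^2=o(1).
\]
For large $d$ and every $|u|\le r$, the point $u+\sqrt Tg$ thus lies with
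probability at least $3/4$ in
\[
 \mathcal D_u=\{v:|\nabla f(v)-\nabla f(u)|\le\eta/2\}.
\]

\paragraph{Step 4: Counting Gradients.}
The density of $u+\sqrt Tg$ with respect to the law of $\sqrt Tg$ has
second moment $e^{d|u|^2/T}$. By the Cauchy--Schwarz inequality,
$\Prob(\sqrt Tg\in\mathcal D_u)\ge\frac12e^{-dr^2/T}$. The sets
$\mathcal D_u$ and $\mathcal D_{u'}$ are disjoint when
$|\nabla f(u)-\nabla f(u')|>\eta$. Hence a maximal subset $\mathcal V$ of
$\{\nabla f(u):|u|\le r\}$ with pairwise distances above $\eta$ has at
most $2e^{dr^2/T}$ elements. Each element has norm at most $r/\kappa$, and
every gradient on the ball lies within $\eta$ of $\mathcal V$.

\paragraph{Step 5: Sub-Gaussian Directions.}
Condition (S) gives $\Prob(|\ip{v}{W_i}|>b)\le4e^{-db^2/(2|v|^2)}$. By the
choice of $T$ and the bound $|a|^2\le32\delta d$,
\[
 \Prob\Bigl(\max_{v\in\mathcal V}|\ip{v}{W_i}|>\eta\Bigr)
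 \le8e^{-d\eta^2\kappa^2/(4r^2)},\qquad
 \Prob\bigl(|\ip{a}{W_i}|>\eta\lambda\bigr)\le4e^{-\eta^2\ell/(64\delta)} .
\]
Both probabilities are negligible. Outside these events, every $u$ of
part~2 satisfies $|\ip ua|/\lambda\le\eta r$ and
$|f(u)|=|\int_0^1\ip{\nabla f(bu)}{u}\,db|\le2\eta r$. The normalized
log-Laplace transform in part~2 is $\Psi(u)+\ip ua/\lambda$. By
Equation~\eqref{eq:f}, it differs from $u^\top\Sigma u/2$ by at most
$C\kappa r^2+3\eta r$. This is at most $\varepsilon$ for small $\kappa$ and
$\eta$, which completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor:linear}}
\label{app:law}

We return to the normalization of the main text and use two facts about
negligible events. First, if an estimate fails with negligible probability
for all fixed $r$ and $\varepsilon$, the same holds when $r\to\infty$ and
$\varepsilon\to0$ slowly enough. Second, suppose that for each $j$ an
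anchor is bad for component $j$ with probability at most $\zeta$. By
Markov's inequality, the bad components have total weight at most
$\sqrt\zeta$ outside a set of anchors of probability $\sqrt\zeta$. We also
use that a uniform relation $\doteq$ is preserved by averaging and by
division by $t$.

\begin{lemma}[From Laplace Transforms to Tails]
\label{lem:tails}
Let $(U,V)$ be a sequence of random vectors and $\Gamma$ a bounded sequence
of positive semidefinite matrices with
$\ell^{-1}\log\E e^{\sqrt\ell(b_1U+b_2V)}-b^\top\Gamma b/2\to0$ for every
$b\in\R^2$. If $\tau_A/\sqrt\ell$ and $\tau_B/\sqrt\ell$ stay in a compact
subset of $(0,\infty)$, then
\[
 \Prob(U\ge\tau_A)\doteq e^{-\tau_A^2/(2\Gamma^{11})},\qquad
 \Prob(U\ge\tau_A,V\ge\tau_B)\doteq e^{-\rate(\Gamma;\tau_A,\tau_B)} .
\]
\end{lemma}

\begin{proof}
It suffices to treat subsequences with $\Gamma\to\Gamma_*$ and
$(\tau_A,\tau_B)/\sqrt\ell\to\tau_*$. The G\"artner--Ellis theorem
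\citep[Theorem~2.3.6]{dembo1998} states that a finite and differentiable
limit of normalized log-Laplace transforms gives a large deviation
principle whose rate function is the Legendre transform of the limit.
Here it applies to $(U,V)/\sqrt\ell$ at speed $\ell$, with rate
$\min\{|v|^2/2:\Gamma_*^{1/2}v=w\}$ at $w$. This rate is homogeneous of
degree two, so its infima over the closed quadrant $\{w\ge\tau_*\}$ and
over its interior agree. By duality for quadratic programs, they equal
$\sup_{b\ge0}(\ip{b}{\tau_*}-b^\top\Gamma_*b/2)=\rate(\Gamma_*;\tau_*)$.
Equation~\eqref{eq:rate} shows that $\rate(\Gamma;\tau_A,\tau_B)/\ell$ has
the same limit. If this limit is finite, the two sides of the second claim
agree up to $t^{o(1)}$, and otherwise both are negligible. The first claim
is the one-dimensional case of the argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We use only parts~1 and~2 of Theorem~\ref{thm:mixture} and the
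negligibility of $\pi_0$. Sums run over $j\ge1$.

\emph{Thresholds.} For a unit vector $\theta$, condition (S) gives
$1+\theta^\top M(\mu)\theta/2\le\E\cosh(\sqrt d\ip\theta Z)\le2e$, so
$M(\mu)\preceq9I$. Hence
\begin{equation}
 N=M(\mu)-\sum_j\pi_j\Sigma_j\quad\text{satisfies}\quad
 0\preceq N\preceq9I,\quad\tr N=o(d).
 \label{eq:N}
\end{equation}
By Equation~\eqref{eq:linearize}, $(X,0)^\top N(X,0)\le1/(2K)$ outside an
event of probability $e^{-\Omega(d)}$. With (N), this gives
$\sum_j\pi_j\Gamma_j^{11}\ge1/(2K)$ outside a negligible set of anchors.
Since $\Gamma_j^{11}\le64$, the components with $\Gamma_j^{11}\ge1/(4K)$
have weight at least $1/(256K)$. The function
$F_A(u)=\sum_j\pi_je^{-u^2/(2\Gamma_j^{11})}$ is therefore continuous and
strictly decreasing for $u>0$, and it lies between $e^{-2Ku^2}/(256K)$ and
$e^{-u^2/128}$. Equation~\eqref{eq:thresholds} thus has a unique solution,
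with $\ell/(4K)\le\tau_A^2\le128\ell$. With $\gamma_0=1/(512K)$, every
exponent $\tau_A^2/(2\Gamma_j^{11})$ is at least $\gamma_0\ell$. For fixed
$\eta\in(0,1/2)$, it follows that
\begin{equation}
 F_A((1+\eta)\tau_A)\le t^{1+\eta\gamma_0},\qquad
 F_A((1-\eta)\tau_A)\ge t^{1-\eta\gamma_0}.
 \label{eq:gap}
\end{equation}
The same statements hold for model B.

\emph{Tails.} Apply part~2 of Theorem~\ref{thm:mixture} with $W_1=(X,0)$
and $W_2=(0,Y)$. Outside a negligible set of anchors, the hypothesis of
Lemma~\ref{lem:tails} holds uniformly over all components except a set of
negligible weight. Its conclusion is then uniform as well, since the lemma
applies to every sequence of such anchors and components. Write
$\rate_j=\rate(\Gamma_j;\tau_A,\tau_B)$. Summing over components gives
$\Prob_z(U\ge(1\pm\eta)\tau_A)\doteq F_A((1\pm\eta)\tau_A)$ and
\begin{equation}
 p_\pm(z):=\Prob_z\bigl(U\ge(1\pm\eta)\tau_A,\ V\ge(1\pm\eta)\tau_B\bigr)
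 \doteq\sum_j\pi_je^{-(1\pm\eta)^2\rate_j}.
 \label{eq:joint}
\end{equation}

\emph{Neighbors.} By Equation~\eqref{eq:gap}, the number of other samples
with $U\ge(1-\eta)\tau_A$ is binomial with mean at least
$kt^{-\eta\gamma_0/2}$. It is below $k$ with probability at most
$\exp(-t^{-\eta\gamma_0/2}/8)$, which is negligible. Otherwise every
neighbor in model A reaches this threshold. Conversely, a sample with
$U\ge(1+\eta)\tau_A$ is a neighbor unless at least $k$ of the remaining
samples also reach this threshold. By Markov's inequality, this has
probability at most $t^{\eta\gamma_0/2}\le1/4$. Applying both arguments to
both models gives
\begin{equation}
 \frac{p_+(z)}{2t}\le s_z(k,m)\le\frac{p_-(z)}t+\text{negligible}.
 \label{eq:sandwich}
\end{equation}
Fix a large $R$. In Equation~\eqref{eq:joint}, the terms with
$\rate_j>R\ell$ sum to at most $t^{R/4}$, and each other term is within a
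factor $t^{-3\eta R}$ of $\pi_je^{-\rate_j}$. Choosing first $R$ large and
then $\eta$ small proves Equation~\eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Call $j$ \emph{linked} to $z$ if both diagonal entries of $\Gamma_j(z)$ are
at least $1/(16K)$ and its correlation is at least $1-\varepsilon$. The
maps $P_jx=\Sigma_j^{1/2}(x,0)/8$ and $Q_jy=\Sigma_j^{1/2}(0,y)/8$ then
satisfy the relation of the corollary at $z$. Consider an anchor of
Theorem~\ref{thm:law}, and let $A_j=\tau_A^2/(2\Gamma_j^{11})$ and
$B_j=\tau_B^2/(2\Gamma_j^{22})$. Both are at least $\gamma_0\ell$, and
$\rate_j\ge\max\{A_j,B_j\}$. If a diagonal entry is below $1/(16K)$, then
$\rate_j\ge2\ell$. Otherwise, if $j$ is not linked, we choose $w_p$ in
Equation~\eqref{eq:rate} proportional to
$((\Gamma_j^{11})^{-1/2},(\Gamma_j^{22})^{-1/2})$ and obtain
\[
 \rate_j\ge\frac{(\sqrt{A_j}+\sqrt{B_j})^2}{2(2-\varepsilon)}
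 \ge\min\{A_j,B_j\}+\frac{\varepsilon\gamma_0\ell}2 .
\]
Let $\omega(z)$ be the weight of the linked components. By
Equation~\eqref{eq:thresholds}, the right side of Equation~\eqref{eq:law}
is at most $t+2t^{\varepsilon\gamma_0/2}+\omega(z)t^{\gamma_0-1}$. Draw
$\lceil t^{-1+\gamma_0/4}\rceil\le m/k$ components independently with
probabilities proportional to $\pi_j$. An anchor with
$\omega(z)\ge t^{1-\gamma_0/2}$ is linked to none of them with probability
at most $\exp(-t^{-\gamma_0/4})$. Some draw therefore misses only a
negligible set of these anchors. The other anchors contribute at most
$t^\gamma$ in total for $\gamma=\varepsilon\gamma_0/4$.
\end{proof}

\section{Proofs for Section~\ref{sec:curves}}
\label{app:curves}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $M=M(\mu)$, and denote blocks by the superscripts $AA$, $AB$, and
$BB$. Let $\sigma_A^2=\norm{M^{AA}}_F^2/d=d\,\E\ip{X}{X'}^2$, which lies in
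$[1/(2K),9]$, and define $\sigma_B$ in the same way.

Every event $\mathcal E$ satisfies
$\nu_j(\mathcal E)\le(\KL(\nu_j\|\mu)+\log2)/\log(1/\mu(\mathcal E))$. By
(H) and $\KL(\nu_j\|\mu)=o(d)$, the expectations of $X^\top BX$ under
$\nu_j$ and $\mu$ therefore differ by $o(1)$, uniformly over $j$ and
symmetric $B$ with $\norm B_\op\le1$. By duality and part~1 of
Theorem~\ref{thm:mixture}, $\norm{\Sigma_j^{AA}-M^{AA}}_1=o(d)$, and the
same holds for model B. Now apply part~3 to component $i$, with $B$ equal
to the $AA$ part, the $BB$ part, or the off-diagonal part of
$\Sigma_j/64$. Uniformly in $i,j\ge1$, outside a set of anchors of
negligible $\nu_i$-probability,
\begin{equation}
 \Gamma_j(z)=\begin{pmatrix}\sigma_A^2&\sigma_A\sigma_B\rho_{ij}\\
 \sigma_A\sigma_B\rho_{ij}&\sigma_B^2\end{pmatrix}+o(1),\qquad
 \rho_{ij}=\frac{\ip{\Sigma_i^{AB}}{\Sigma_j^{AB}}_F}{d\,\sigma_A\sigma_B}.
 \label{eq:gamma}
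\end{equation}
Since $\Gamma_j(z)\succeq0$, we have $|\rho_{ij}|\le1+o(1)$. Let $\rho$ be
$\rho_{ij}$ clipped to $[-1,1]$, for independent labels $i,j\ge1$ drawn in
proportion to their weights. Equation~\eqref{eq:N} gives
$\norm N_F^2=o(d)$, so
$\E\rho=\norm{M^{AB}}_F^2/(d\sigma_A\sigma_B)+o(1)$. Centering changes $M$
by a rank-one matrix of norm at most $9$, and hence $\E\rho=\CKA+o(1)$.

Outside a negligible set of anchors, Equations~\eqref{eq:thresholds}
and~\eqref{eq:gamma} give
\begin{equation}
 \tau_A=(\sigma_A+o(1))\sqrt{2\ell},\qquad
 \tau_B=(\sigma_B+o(1))\sqrt{2\ell}.
 \label{eq:tau}
\end{equation}
Where Equation~\eqref{eq:gamma} also holds, the minimum in
Equation~\eqref{eq:rate} is $(1+\rho_{ij}+o(1))/(4\ell)$, so
$e^{-\rate_j}/t\doteq t^{\alpha(\rho)}$. Averaging Equation~\eqref{eq:law}
over anchors gives $s(k,m)\doteq\E t^{\alpha(\rho)}$. For fixed
$\varepsilon\in(0,1)$, the bounds $\rho\le1$ and $\CKA\ge0$ and the value
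of $\E\rho$ give $\Prob(\rho\ge\CKA-\varepsilon)\ge\varepsilon/3$ for large
$d$. Thus $\E t^{\alpha(\rho)}\ge t^{\alpha(\CKA)+o(1)}\ge t^{1+o(1)}$, and
the additive errors in $\doteq$ can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Part~1. We apply Theorem~\ref{thm:power} with $2L$ in place of $L$ to allow
for the rounding of $m$. For each $\xi\in(0,1]$, the value
$\varphi_d(\xi)$ differs by $o(1)$ from
\[
 \psi_d(\xi)=-L^{-1}\log\E e^{-\xi L\alpha(\rho)} .
\]
The function $\psi_d$ is concave by H\"older's inequality. It is
nonnegative and nondecreasing because $\alpha\ge0$, and
Theorem~\ref{thm:power} gives $\psi_d(\xi)\le\alpha(\chi)\xi+o(1)$. Helly's
selection theorem gives a pointwise convergent subsequence. Its limit,
extended by $\varphi(0)=0$, lies in $\mathcal C_\chi$.

Part~2. First let $\varphi(\xi)=\min_{0\le j\le q}(w_j+\alpha(c_j)\xi)$,
where $w_0=0$, $c_0=\chi$, and $w_j>0$ and $c_j\in[\chi,1]$ for $j\ge1$.
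Choose diagonal sign matrices $D_0=I,D_1,\dots,D_q$ with
$\tr(D_iD_j)=o(d)$ for $i\ne j$, for instance by repeating the rows of a
fixed Hadamard matrix. Draw a label $j\ge1$ with probability
$e^{-w_jL/2}$, and the label $0$ otherwise. For independent standard
Gaussian vectors $G,G'\in\R^d$, set
\[
 H=\sqrt{c_j}\,D_jG+\sqrt{1-c_j}\,G',\qquad X=G/|G|,\qquad Y=H/|H| .
\]
Given the label, $X$ and $Y$ are uniform on the sphere, so
$d\,\E[XY^\top\mid j]$ has operator norm at most one. By rotation
invariance and the law of large numbers, it equals $(\sqrt\chi+o(1))I$ for
$j=0$. This label has probability $1-o(1)$, and hence $\CKA\to\chi$.

For two independent samples $(G,H)$ and $(\tilde G,\tilde H)$ with labels
$i$ and $j$, the vector $(\ip{G}{\tilde G},\ip{H}{\tilde H})$ is a sum of
$d$ independent centered vectors with uniformly bounded exponential
moments near zero. Their average covariance has unit diagonal and
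off-diagonal entry $c_j\mathbf 1\{i=j\}+o(1)$. Since $\ell=o(d)$, a
second-order Taylor expansion verifies the hypothesis of
Lemma~\ref{lem:tails} for this sum divided by $\sqrt d$. The four Gaussian
norms are $(1+o(1))\sqrt d$ outside a negligible event. We average
Equation~\eqref{eq:sandwich} over anchors, use Equation~\eqref{eq:tau}
with $\sigma_A=\sigma_B=1$, and let $\eta\to0$. This gives
\[
 s(k,m)=t^{o(1)}\Bigl(\sum_je^{-w_jL}\,t^{\alpha(c_j)}
 +\sum_{i\ne j}e^{-(w_i+w_j)L/2}\,t\Bigr).
\]
The second sum is $O(t)$, and the term $j=0$ of the first is at least $t$.
The estimate holds at every scale, so $\varphi_d\to\varphi$ uniformly on
compact subsets of $(0,1]$.

A general $\varphi\in\mathcal C_\chi$ is continuous with slopes in
$[0,\alpha(\chi)]$. It is a uniform limit of functions of the form above,
obtained as the minimum of $\alpha(\chi)\xi$ and finitely many slightly
raised tangent lines. A diagonal sequence in which the approximation
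improves slowly enough with $d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:hubs}]
For $G$ uniform on the sphere,
$\log\E e^{\sqrt d\ip\theta G}$ is at most $|\theta|^2/2$, and it equals
$(1+o(1))|\theta|^2/2$ when $|\theta|^2=o(d)$. Hence (S) holds, and the
two populations with $\Sigma_j=M(\nu_j)$ satisfy parts~1 and~2 of
Theorem~\ref{thm:mixture}. Condition (N) holds with $K=5$, so the proof of
Theorem~\ref{thm:law} applies to this decomposition. At an anchor from the
common population, this population has variance $5/8$ and correlation
$9/10$, and the rare population has variance $3/4$ and correlation one.
Thus $\tau_A^2/2=\tau_B^2/2=\max\{5\ell/8,\,3(\ell-wL)/4\}+O(1)$. Up to
constant factors, the two terms of Equation~\eqref{eq:law} are $t^{1/19}$
and $e^{-wL+\ell/6}$ for $\ell\le6wL$, and the second is one for larger
$\ell$. The rare anchors contribute at most $e^{-wL}$.
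\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
By the cut property, each tree contains the edge from every sample to its
nearest neighbor, and an edge arises from at most two samples. Hence
$s_{\mathcal T}(m)\ge s(1,m)/2$, as in \citet{shi2026}.

For the upper bound, take $k=1$ and $L=\log m$, and fix $\eta\in(0,1/4)$
and $\zeta\in(0,\eta/8)$. Let $u_A=(1-\eta)\sigma_A\sqrt{2\ell}$ and
$p=m^{-(1-\eta)^2}$, and define the cap
$\mathcal K(x)=\{(x',y'):\sqrt d\ip{x}{x'}\ge u_A\}$. By
Equation~\eqref{eq:gamma} and Lemma~\ref{lem:tails},
$\mu(\mathcal K(X_1))=p\,m^{o(1)}$ outside a negligible event. Next apply
part~2 of Theorem~\ref{thm:mixture} with $W_1=(X_1,0)$ and $W_2=(X_2,0)$.
Conditioning on $X_1$ and using (S) shows that the cross term
$X_1^\top\Sigma_j^{AA}X_2$ is $o(1)$ outside a negligible event, so
Lemma~\ref{lem:tails} gives
$\mu(\mathcal K(X_1)\cap\mathcal K(X_2))=p^2m^{o(1)}$. By a union bound,
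outside a negligible event all samples $i\ne i'$ satisfy
\begin{equation}
 pm^{-\zeta}\le\mu(\mathcal K(X_i))\le pm^{\zeta},\qquad
 \mu(\mathcal K(X_i)\cap\mathcal K(X_{i'}))\le p^2m^{\zeta}.
 \label{eq:caps}
\end{equation}
If these bounds hold within a set $S$ of samples, the Cauchy--Schwarz
inequality shows that the union of their caps has measure at least
\[
 \frac{(|S|pm^{-\zeta})^2}{m^\zeta(|S|p+|S|^2p^2)}
 \ge\tfrac12m^{-3\zeta}\min\{|S|p,1\}.
\]

Join two samples if one lies in the cap of the other. Fix a sample $i$,
and choose $n=\lceil2/\eta\rceil+1$ disjoint blocks of
$\lfloor(m-1)/n\rfloor$ other indices. Let $S_0=\{i\}$, and let $S_{l+1}$
be the set of samples in block $l+1$ that are joined to $S_l$. Given the
sample $i$ and the earlier blocks, $|S_{l+1}|$ is binomial. If $S_l$ is
nonempty and satisfies Equation~\eqref{eq:caps}, the Chernoff bound and
$mp\ge m^\eta$ give, outside a negligible event,
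\[
 |S_{l+1}|\ge m^{1-4\zeta}\min\{|S_l|p,1\}
 \ge\min\{m^{\eta/2}|S_l|,\,m^{1-4\zeta}\}.
\]
Thus $|S_n|\ge m^{1-4\zeta}$. By a union bound over $i$, the graph has at
most $m^{4\zeta}$ connected components outside a negligible event.
Kruskal's algorithm then uses fewer than $m^{4\zeta}$ edges outside this
graph. The same holds for model B, so for two independent samples,
\[
 s_{\mathcal T}(m)\le\frac m2\,\Prob(U\ge u_A,V\ge u_B)+5m^{4\zeta-1}.
\]
By Equation~\eqref{eq:tau}, $u_A\ge(1-2\eta)\tau_A$ and
$u_B\ge(1-2\eta)\tau_B$ outside a negligible set of anchors.
Theorem~\ref{thm:power} gives $s(1,m)\ge m^{-1-o(1)}$. For any
$\varepsilon>0$, Equation~\eqref{eq:joint} and the last step of the proof
of Theorem~\ref{thm:law} therefore bound both terms by
$m^\varepsilon s(1,m)$ when $\eta$ and $\zeta$ are small enough.
\end{proof}

\section{Limitations and Open Problems}
\label{app:limits}

\paragraph{Precision.}
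Our results determine expected overlaps to first order in the exponent.
They do not distinguish a constant overlap from one that decays as a power
of $\log m$, and they give no useful error bound at the sample sizes of
current studies. The decomposition is an existence result. Its estimation
from samples remains open, and we report no experiments.

\paragraph{Assumptions.}
Conditions (S) and (N) together exclude representations whose similarities
are dominated by a large mean or by a few directions. Pretrained features
may therefore need centering or whitening before the conditions are
plausible. Without (H), Theorem~\ref{thm:law} still gives the order of the
overlap, but we have not classified the resulting curves or treated
spanning trees.

\paragraph{Exponentially Large Evaluation Sets.}
We make no claim when $\log(m/k)$ is of order $d$ or larger, where other
mechanisms appear. For example, if $X$ is uniform on the normalized
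hypercube and $Y$ is its image under any bijection of the hypercube, then
for $m/k\ge3^d$ the neighbors are duplicates of the anchor with high
probability, and mKNN tends to one. The scale conjecture of
\citet[Conjecture~D.1]{shi2026} concerns a fixed intrinsic dimension with
$m\to\infty$ and is not proved here.

\end{document}
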